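\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newcommand{\Normal}{{\mathcal N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\Image}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On spectral measures of random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluctuation, around the Kesten--McKay distribution, of the spectral measure at a vertex of a uniform random $d$-regular graph on $n$ vertices, with $d\ge3$ fixed. For test functions of total variation at most $n^{1/2-\varepsilon}$ and Kesten--McKay variance at most $n^{o(1)}$, the fluctuation is approximated in distribution by an explicit series of independent Poisson variables. As a result, the central limit theorem known for MANOVA ensembles degenerates for every fixed test function of bounded variation, but holds for bulk intervals whose length is at least $n^{-1+\varepsilon}$ and is $o(1/\log n)$. The entries of the associated Jacobi matrix are shown to have the Gaussian fluctuation of the MANOVA ensemble at every depth between $2\log_{d-1}n$ and $n^{1/3-\varepsilon}$.

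\medskip\noindent
Mathematics Subject Classification. 60B20; 60F05; 05C80
\end{abstract}

\section{Introduction}

Fix $d\ge3$ and put $q=d-1$. For $nd$ even, let $A$ be the adjacency matrix of a graph chosen uniformly among the simple $d$-regular graphs on $\{1,\dots,n\}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H=A/\sqrt q$, with orthonormal eigenvectors $u_1,\dots,u_n$. The largest eigenvalue is $\lambda_*=d/\sqrt q$. By a theorem of McKay \cite{McKay}, the empirical distribution $L_n=n^{-1}\sum_i\delta_{\lambda_i}$ converges to the Kesten--McKay distribution, whose density is
\[
 km(x)=\frac{dq\sqrt{4-x^2}}{2\pi(d^2-qx^2)},\quad -2\le x\le2 .
\]
The eigenvalues are now understood in much finer detail. See \cite{DJPP,Johnson} for global linear statistics, \cite{Lee} for mesoscopic ones, \cite{BHY,HY,HMY} for local laws and rigidity, and \cite{HMY2,HHW} for local statistics. Gaussian limits for individual eigenvectors are studied in \cite{BS,HHY}.

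Our subject is the spectral measure at a fixed vertex $o$,
\[
 \mu_n=\sum_{i=1}^n u_i(o)^2\delta_{\lambda_i},\qquad \langle\mu_n,f\rangle=f(H)_{oo},
\]
which involves all eigenvectors together. It also converges to $km$, and we ask for the distribution of
\[
 X_n(f)=\sqrt{n/2}\,\big(\langle\mu_n,f\rangle-\langle km,f\rangle\big).
\]

The answer is known for the orthogonally invariant counterpart of the graph. One can write $A=B^t\sigma B$, where $B$ is the incidence matrix between half-edges and vertices, and $\sigma$ is the permutation matrix that pairs the $nd$ half-edges. If $\sigma$ is conjugated by a Haar orthogonal matrix, then $(1+A/d)/2$ becomes a real MANOVA matrix with parameters $m_1=m_2=nd/2$. The limit distribution is still $km$, and the Jacobi matrix is built from independent beta variables \cite{KN}. From this model Trinh \cite{Trinh}, following work of Dette and Nagel \cite{DN} on moments, proved that
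\begin{equation}\label{manova}
 \sqrt{n/2}\,\big(\langle\mu_n,f\rangle-\E[\langle\mu_n,f\rangle]\big)\dto\Normal(0,\Var_{km}[f])\quad\text{for MANOVA},
\end{equation}
for continuously differentiable $f$. Results of this kind for Wigner matrices can be found in \cite{PRS,ES,CES}.

For the graph, \eqref{manova} cannot hold as it stands. A fixed neighborhood of $o$ is a tree with probability tending to one, and then a fixed moment of $\mu_n$ does not fluctuate at all. We determine what takes the place of \eqref{manova}. The orthonormal polynomials of $km$ are
\[
 p_0=1,\qquad p_k=\sqrt{q/d}\,(U_k-q^{-1}U_{k-2}),\quad k\ge1,
\]
where $U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Write $\hat f(k)=\langle km,fp_k\rangle$. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson variables with means $\Lambda_k=dq^{k-1}/(2n)$, and define
\[
 Y_n(f)=\sum_{k=1}^\infty\hat f(k)\,\frac{\Pi_k-\Lambda_k}{\sqrt{\Lambda_k}} .
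\]
The variance of $Y_n(f)$ is exactly $\Var_{km}[f]$. However, the terms with $k$ well below $\log_qn$ are small in probability, while those with $k$ well above $\log_qn$ are nearly Gaussian. Let $\|f\|_\TV$ denote the total variation of $f$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\varepsilon>0$ be fixed, and let $f_n$ be real functions satisfying
\begin{equation}\label{class}
 \|f_n\|_\TV\le n^{1/2-\varepsilon},\qquad \Var_{km}[f_n]\le n^{o(1)} .
\end{equation}
There is $c=c(d,\varepsilon)>0$ such that for all large $n$,
\[
 \big|\E[e^{iX_n(f_n)}]-\E[e^{iY_n(f_n)}]\big|\le n^{-c}.
\]
The same bound holds for a sum of such statistics over a fixed number of distinct vertices, each with its own test function satisfying \eqref{class}, and the corresponding sum of independent copies of $Y_n$.
\end{theorem}

By linearity, the theorem also describes joint distributions. The exponent $1/2$ in \eqref{class} is sharp (Remark~\ref{rem:sharp}). The next corollary shows that \eqref{manova} is restored below the spectral scale $1/\log n$.

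\begin{corollary}\label{cor:main}
Let $x\in(-2,2)$ and $\varepsilon>0$ be fixed. The following hold as $n\to\infty$.
\begin{itemize}
\item[\rm(i)] For a fixed function $f$ of bounded variation, $X_n(f)\to0$ in probability.
\item[\rm(ii)] The distribution function satisfies
\[
 \sqrt{n\log_qn}\,\big(\mu_n((-\infty,x])-km((-\infty,x])\big)\dto\Normal\Big(0,\frac2\pi\sqrt{4-x^2}\,km(x)\Big),
\]
and the limits at distinct points are independent.
\item[\rm(iii)] Let $I_n=(x,x+\delta_n]$, where $\delta_n\ge n^{-1+\varepsilon}$ and $\delta_n\log_qn\to\tau\in[0,\infty)$. Then
\[
 \frac{\mu_n(I_n)-km(I_n)}{\sqrt{2\,km(I_n)/n}}\dto\Normal\Big(0,\frac2\pi\int_{\tau/(2\sqrt{4-x^2})}^\infty\frac{\sin^2t}{t^2}\,dt\Big).
\]
The variance equals $1$ exactly when $\tau=0$.
\item[\rm(iv)] If \eqref{class} holds, $\Var_{km}[f_n]\to v$ and $\sum_{1\le k\le2\log_qn}\hat f_n(k)^2\to0$, then $X_n(f_n)\dto\Normal(0,v)$.
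\end{itemize}
\end{corollary}

In \cite{Trinh}, the fluctuation of the spectral measure is deduced from that of the Jacobi matrix. We can now go in the opposite direction. Let $\{a_k,b_k\}_{k\ge1}$ be the diagonal and off-diagonal entries of the Jacobi matrix of $\mu_n$, that is, the output of the Lanczos algorithm for $H$ started at $o$. Let $\{a_k^\circ,b_k^\circ\}$ be those of $\mu_n^\circ=\mu_n-n^{-1}\delta_{\lambda_*}$, and $\{a_k^*,b_k^*\}$ those of the non-random measure $km+n^{-1}\delta_{\lambda_*}$. (Jacobi entries do not depend on the total mass.) Let $W_k$ be the number of non-backtracking walks of length $k$ from $o$ to $o$. These walks come in pairs under reversal, and we put
\[
 \chi_k=(W_k/2-\Lambda_k)/\sqrt{\Lambda_k}.
\]

\begin{theorem}\label{thm:jacobi}
Let $d\ge3$ and $0<\varepsilon<1/3$ be fixed and let $K=n^{1/3-\varepsilon}$. The indices $k$ below may depend on $n$.
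\begin{itemize}
\item[\rm(i)] For a fixed number of distinct indices $k\le K$, the joint characteristic function of the $\chi_k$ differs by $o(1)$ from that of the $(\Pi_k-\Lambda_k)/\sqrt{\Lambda_k}$.
\item[\rm(ii)] For $3\le k\le K$, up to errors which tend to zero in probability,
\[
 \sqrt{\frac n2}\,a_k^\circ=\sqrt{\frac qd}\Big(\chi_{2k-1}-\frac{\chi_{2k-3}}q\Big),\qquad
 \sqrt{2n}\,(b_k^\circ-1)=\sqrt{\frac qd}\Big(\chi_{2k}-\frac{\chi_{2k-2}}q\Big).
\]
\item[\rm(iii)] We have $\max_{k\le K}(|a_k-a_k^*|+|b_k-b_k^*|)\to0$ in probability. If $2\log_qn\le k\le K$, then in the sense of finite dimensional distributions,
\[
 \Big(\sqrt{\frac n2}\,a_{k+j},\sqrt{2n}\,(b_{k+j}-1)\Big)_{j\in\Z}\dto
 \sqrt{\frac qd}\Big(Z_{2j-1}-\frac{Z_{2j-3}}q,\ Z_{2j}-\frac{Z_{2j-2}}q\Big)_{j\in\Z},
\]
where the $Z_j$ are independent standard Gaussian variables.
\end{itemize}
\end{theorem}

Linearizing the MANOVA model as in \cite[Section~5]{Trinh} gives the formulas in (ii), with the $m$th standardized beta variable in the place of $\chi_m$. Thus closed walks play the role of the Killip--Nenciu variables, and the limit in (iii) is the MANOVA limit. For comparison, Gaussian limits for Jacobi entries of non-Gaussian sample covariance matrices were obtained at fixed depth in \cite{PT} and up to depth $n^{1/6-\varepsilon}$ in \cite{DT}; see \cite{Kwak} for Wigner matrices and edge operator limits. The classical Poisson approximations for cycles of a regular graph \cite{Bollobas,Johnson} concern lengths $O(\log n)$. A relation between long periodic walks and random matrix statistics was proposed in \cite{OS}.

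We take two results as input, eigenvalue rigidity \cite{HMY} and eigenvector delocalization \cite{HY}, and we use the local resampling method of \cite{BHY}. Resampling turns $X_n(f)$ into a degenerate $U$-statistic. Its limit depends on the distribution of the entries of the kernel, about which these two inputs say too little. The main new step is Lemma~\ref{lem:rows}, which finds that distribution through a recursion that can be iterated $O(\log n)$ times without amplifying errors.

Section~2 collects the estimates on resolvents and switchings. Section~3 treats test functions that are superpositions of resolvents, and Section~4 passes to functions of bounded variation. Jacobi matrices are studied in Section~5.

\section{Resolvents and switchings}

Let $\gamma_i\in[-2,2]$ be defined by $km([\gamma_i,2])=i/n$.

\begin{theorem}[\cite{HMY} and \cite{HY}]\label{thm:input}
For every $\delta>0$ and all large $n$, with probability at least $1-n^{-1+\delta}$,
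\begin{align*}
 |\lambda_i-\gamma_i|&\le n^{-2/3+\delta}\min(i,n+1-i)^{-1/3},&&2\le i\le n,\\
 \|u_i\|_\infty^2&\le n^{-1+\delta},&&1\le i\le n.
\end{align*}
\end{theorem}

Attach $d$ half-edges to each vertex and let $N=nd$. A pairing $\sigma$ of the half-edges is identified with its permutation matrix. A uniform pairing gives a simple graph with probability bounded away from zero, and conditionally on this event the graph is uniform \cite{Bollobas}. Theorem~\ref{thm:input} remains true for some sequence $\delta=\delta_n\to0$. Let $\Omega$ be the set of simple pairings for which its conclusions hold with this sequence. \emph{From now on $\sigma$ is uniform on $\Omega$.} This changes probabilities by at most $n^{-1+o(1)}$. The set $\Omega$ is invariant under relabeling, so a fixed half-edge can always be replaced by an independent uniform one.

We write $X\preceq Y$ if $|X|\le n^{o(1)}Y$, where the $o(1)$ is non-random and uniform in half-edges and spectral parameters. Constants may depend on $d$. On $\Omega$, the Kolmogorov distance between $L_n$ and $km$ is $\preceq1/n$. Therefore
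\begin{equation}\label{koksma}
 \langle L_n,\varphi\rangle-\langle km,\varphi\rangle\preceq\|\varphi\|_\TV/n,
\end{equation}
where only the variation on $[-\lambda_*,\lambda_*]$ matters.

For non-real $z$, define $w$ by $z=w+w^{-1}$, $|w|<1$, and put
\[
 \zeta=w/\sqrt q,\quad \eta=\min(1,|\Image z|),\quad\Psi=(n\eta)^{-1/2},\quad R=(z-H)^{-1}.
\]
Note that $|w|\le1/|\Image z|$. The generating function of $\{U_k\}$ gives
\begin{equation}\label{generating}
 \frac1{z-x}=\mathfrak m(z)\Big(1+\sqrt{d/q}\sum_{k\ge1}p_k(x)w^k\Big),\qquad\mathfrak m(z)=\frac w{1-\zeta^2},
\end{equation}
for $x\in[-2,2]$, and for any $x$ when $|z|$ is large. We also recall the standard fact that the entries of $\sqrt{dq^{k-1}}\,p_k(H)$ count non-backtracking walks of length $k\ge1$.

Let $B$ be the $N\times n$ incidence matrix, so that $B^tB=d$ and $B^t\sigma B=A$. The matrix $S=BB^t-1$ joins each half-edge to its $q$ siblings, the other half-edges at the same vertex. Its eigenvalues are $q$ and $-1$. Define
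\begin{equation}\label{Tdef}
 T=T(z)=-\zeta D+q^{-1/2}(1-\zeta^2)DBRB^tD,\qquad D=(1+\zeta\sigma)^{-1}=\frac{1-\zeta\sigma}{1-\zeta^2}.
\end{equation}
From $\zeta\sigma D=1-D$ and $1-\zeta B^t\sigma DB=w(z-H)/(1-\zeta^2)$ we get
\begin{equation}\label{Trec}
 T=\zeta S+\zeta S\sigma T,\quad\text{that is,}\quad T=\big((\zeta S)^{-1}-\sigma\big)^{-1}.
\end{equation}
This is a form of the Ihara--Bass formula \cite{Bass}. The matrix $T$ is symmetric, and for large $|z|$,
\begin{equation}\label{Tseries}
 T=\sum_{k\ge1}\zeta^k(S\sigma)^{k-1}S .
\end{equation}
The $(h,h')$ entry of $(S\sigma)^{k-1}S$ counts non-backtracking walks which enter through the half-edge $h$, make $k$ visits to vertices, and leave through $h'$. Since the graph has no loops, two applications of \eqref{Trec} give
\begin{equation}\label{Tdiag}
 T_{hh}=\zeta^2\sum_{l,l'\text{ siblings of }h}T_{\sigma l,\sigma l'} .
\end{equation}
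Row $h$ of a matrix $g$ is denoted by $g_h$, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{lemma}\label{lem:deterministic}
The following hold on $\Omega$ for $|\Image z|,|\Image z'|\ge1/(2n)$.
\begin{itemize}
\item[\rm(i)] $\|T\|\le C/|\Image z|$, $T_{hh'}\preceq1$ and $\|T_h\|^2\preceq1/\eta$.
\item[\rm(ii)] $N^{-1}\tr T\preceq\Psi^2$ and $N^{-1}\tr T(z)T(z')-\sum_{k\ge1}(ww')^k\preceq(n\eta\eta')^{-1}$.
\item[\rm(iii)] If $g$ is a real symmetric matrix in the algebra generated by $S$ and $\sigma$, then $\|g_h\|^2\preceq N^{-1}\tr g^2$ for every $h$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By delocalization and \eqref{koksma},
\[
 R_{xy}\preceq\langle L_n,|z-\cdot|^{-1}\rangle\preceq1,\qquad\|R_x\|^2\preceq\langle L_n,|z-\cdot|^{-2}\rangle\preceq1/\eta .
\]
Now use \eqref{Tdef} and $|\zeta|^2\le1/2$.

(ii) We have $\tr\sigma=0$, and $B^tP(\sigma)B$ is a linear function of $H$ for any polynomial $P$. Hence, by \eqref{Tdef}, each of the two normalized traces equals $\langle L_n,\varphi\rangle$ for a rational function $\varphi$ that depends neither on the graph nor on $n$. Its variation on $[-\lambda_*,\lambda_*]$ is $O(1/\eta)$ in the first case and $O(1/(\eta\eta'))$ in the second. By \eqref{koksma}, it remains to compute $\langle km,\varphi\rangle$, which is the limit of the same trace along any sequence of $d$-regular graphs with girth tending to infinity. For fixed $k$ and large girth, a row of $(S\sigma)^{k-1}S$ has $q^k$ entries equal to one and the others zero. These entries are off the diagonal and occupy different positions for different $k$. So for large $|z|,|z'|$ the limits are $0$ and $\sum_k(ww')^k$, by \eqref{Tseries}. The general case follows by analytic continuation.

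(iii) The spaces $V_i$ spanned by the two orthogonal vectors $(1\pm\sigma)Bu_i$ are mutually orthogonal and invariant under $S$ and $\sigma$. These vectors have squared norms $2(d\pm\sqrt q\lambda_i)$. On $\Omega$ the norms are bounded below, except that one vector vanishes for $i=1$. Thus the projection of a coordinate vector on $V_i$ has squared norm $\preceq1/n$. On the orthogonal complement of all the $V_i$ we have $S=-1$. There $g$ acts by scalars $g_\pm$ on the two eigenspaces of $\sigma$, each of dimension at least $N/2-n\ge n/2$. Consequently
\[
 \|g_h\|^2\preceq\frac1n\sum_i\tr(g^2|_{V_i})+g_+^2+g_-^2\le\frac2n\tr g^2.\qedhere
\]
\end{proof}

We next describe the switchings. Let $\cL=(l_\alpha)$ be one of the following lists of half-edges:
\begin{itemize}
\item[(a)] a single given half-edge;
\item[(b)] the $q$ siblings of a given half-edge;
\item[(c)] the half-edges pointing out of the balls of radius $\ell$ around $r$ given vertices, listed ball by ball in a fixed order.
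\end{itemize}
In case (c) we require that the balls be disjoint trees with no edge between them, so that $|\cL|=rdq^\ell$. Let $c_1,\dots,c_{|\cL|}$ be independent uniform half-edges, independent of $\sigma$. Suppose that the half-edges $l_\alpha,\sigma l_\alpha,c_\alpha,\sigma c_\alpha$ form a set $\Sigma$ of $4|\cL|$ elements, and in case (c) that all $c_\alpha,\sigma c_\alpha$ lie outside the balls. Then form $\tilde\sigma$ by pairing $l_\alpha$ with $c_\alpha$ and $\sigma l_\alpha$ with $\sigma c_\alpha$, keeping all other pairs, and set $\tilde c_\alpha=\sigma l_\alpha$.

We say that the switching \emph{succeeds} if all these requirements are met and $\tilde\sigma\in\Omega$. Otherwise we set $(\tilde\sigma,\tilde c)=(\sigma,c)$. A tilde marks quantities computed from $\tilde\sigma$. Put $t(h)=|T_{hh}|+|T_{h,\sigma h}|$ and, on success,
\[
 Q_\alpha=\sum_{h\in\Sigma}|T_{c_\alpha h}|=t(c_\alpha)+Q_\alpha' .
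\]
On failure put $Q_\alpha=Q'_\alpha=0$.

\begin{lemma}\label{lem:switch}
The pair $(\tilde\sigma,\tilde c)$ has the same distribution as $(\sigma,c)$, and the probability of failure is $\preceq|\cL|^2/n$. For $|\Image z|\ge1/n$ we have $\E[(Q_\alpha')^2\mid\sigma]\preceq|\cL|^2\Psi^2$ and, on success,
\begin{equation}\label{change}
 \tilde T_{c_\alpha c_\beta}-T_{c_\alpha c_\beta}\preceq Q_\alpha Q_\beta,\qquad
 \|\tilde T_{c_\alpha}-T_{c_\alpha}\|\preceq Q_\alpha\eta^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The map $(\sigma,c)\mapsto(\tilde\sigma,\tilde c)$ leaves $\cL$ unchanged and is an involution, so it preserves the uniform measure.

Exposing the pairs of a uniform pairing one at a time shows that the requirement on the balls fails with probability $O(|\cL|^2/n)$. Outside another event of probability $O(|\cL|^2/n)$, the edges of the $c_\alpha$ are at distance at least three from each other and from the vertex or the balls carrying $\cL$. Then the switching can be performed and its result is simple. Switching is also an involution on the larger set of all pairs $(\sigma,c)$ for which it can be performed. Hence the probability that the result is simple but not in $\Omega$ is $\preceq1/n$.

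Each of the $4|\cL|-2$ terms of $Q'_\alpha$ is $|T_{c_\alpha h}|$ with $h$ independent of $c_\alpha$ given $\sigma$. Its conditional second moment is $\preceq\Psi^2$ by Lemma~\ref{lem:deterministic}(i). Finally, $\Delta=\tilde\sigma-\sigma$ is supported on $\Sigma\times\Sigma$ and has at most two non-zero entries in each row. By \eqref{Trec},
\begin{equation}\label{expansion}
 \tilde T-T=T\Delta\tilde T=\tilde T\Delta T=T(\Delta+\Delta\tilde T\Delta)T .
\end{equation}
Applying Lemma~\ref{lem:deterministic}(i) to $\tilde T$ gives \eqref{change}.
\end{proof}

Mean square estimates of the following type also occur in \cite{HMY,HMY2}. We derive the version we need directly from Theorem~\ref{thm:input}.

\begin{lemma}\label{lem:loops}
For $|\Image z|\ge1/n$ we have $\E[t(h)^2]\preceq\Psi^2$. Consequently $\E[Q_\alpha^2]\preceq|\cL|^2\Psi^2$.
\end{lemma}

\begin{proof}
Let $\omega_1^2=N^{-1}\sum_h|T_{hh}|^2$, $\omega_2^2=N^{-1}\sum_h|T_{h,\sigma h}|^2$ and $\omega=\omega_1+\omega_2$. It suffices to prove $\E[\omega^2]\preceq n^{4\delta}\Psi^2$ for each small fixed $\delta>0$. Since $\omega\preceq1$, we may assume $\Psi\le n^{-2\delta}$. Put
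\[
 \Theta_i(\tau)=\E[\omega_i^2;\omega\le\tau]^{1/2},\qquad\Theta=\Theta_1+\Theta_2 .
\]
For switchings (a) and (b), \eqref{expansion} gives $\tilde T_{hh'}-T_{hh'}\preceq\sum_{y\in\Sigma}|T_{hy}|$. Also $\tilde\sigma h\ne\sigma h$ for only boundedly many $h$. Therefore $|\tilde\omega-\omega|\le\rho$ for a non-random $\rho\preceq\Psi$. Below, $\tau\le3n^{-\delta}$. The event of failure contributes $\preceq1/n\le\Psi^2$ to every second moment.

First apply (a) to a uniform half-edge $l$. On success $\tilde\sigma l=c$, and the last expression in \eqref{expansion} yields
\[
 \tilde T_{lc}\preceq t(l)t(c)+|T_{lc}|+|T_{l,\sigma c}|+|T_{\sigma l,c}| .
\]
Given $\sigma$, the half-edges $l$ and $c$ are independent, so $\E[t(l)^2t(c)^2\mid\sigma]\le\omega^4$. Taking second moments on $\{\tilde\omega\le\tau\}\subset\{\omega\le\tau+\rho\}$, we obtain
\begin{equation}\label{theta2}
 \Theta_2(\tau)\preceq n^{-\delta}\Theta(\tau+\rho)+\Psi .
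\end{equation}

Next apply (b) to the siblings of $h$. On success, $\tilde T_{hh}=\zeta^2\sum_{\alpha,\beta}\tilde T_{c_\alpha c_\beta}$ by \eqref{Tdiag}. For $\alpha\ne\beta$, \eqref{change} gives
\[
 \tilde T_{c_\alpha c_\beta}\preceq t(c_\alpha)t(c_\beta)+Q'_\alpha+Q'_\beta .
\]
For $c=c_\alpha$ and $l=l_\alpha$, we expand $(\tilde T\Delta T)_{cc}=\sum_{y,y'}\tilde T_{cy}\Delta_{yy'}T_{y'c}$ and separate the terms $y'=\sigma c$ and $y'=c$ from the rest. This gives
\[
 \tilde T_{cc}-T_{cc}\preceq Q'_\alpha+|T_{c,\sigma c}|+|\tilde T_{l,\tilde\sigma l}|+|\tilde T_{c,\sigma c}| .
\]
The last entry is $\tilde T_{\tilde\sigma l,\tilde\sigma\tilde c}$. Its second moment is $\preceq\Psi^2$, because $\tilde c$ is uniform and independent of $\tilde\sigma$. Moreover,
\[
 \E\Big[\Big|\zeta^2\sum_\alpha T_{c_\alpha c_\alpha}\Big|^2\,\Big|\,\sigma\Big]\le q^{-1}\omega_1^2+|N^{-1}\tr T|^2 .
\]
Together with Lemma~\ref{lem:deterministic}(ii), these bounds show that
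\[
 \Theta_1(\tau)\le q^{-1/2}\Theta_1(\tau+\rho)+n^{o(1)}\big(\Theta_2(\tau+\rho)+n^{-\delta}\Theta(\tau+\rho)+\Psi\big).
\]
Combining this with \eqref{theta2} and $q^{-1/2}<3/4$, we have for $\tau\le2n^{-\delta}$ and large $n$,
\[
 \Theta(\tau)\le\tfrac34\Theta(\tau+2\rho)+n^{o(1)}\Psi .
\]
After $\lceil10\log n\rceil$ iterations we arrive at $\Theta(n^{-\delta})\preceq\Psi$. In particular,
\begin{equation}\label{gap}
 \Prob(n^{-\delta}/2\le\omega\le n^{-\delta})\preceq n^{2\delta}\Psi^2 .
\end{equation}

To remove the truncation, consider the points $z_j=\Real z+i(1+n^{-2\delta})^j\Image z$, up to the first one with $|\Image z_j|\ge n$. There are $\preceq n^{2\delta}$ of them, and $\Psi$ does not increase with $j$. Cauchy's estimate gives $\partial_zT_{hh'}\preceq1/|\Image z|$, so $\omega$ changes by $\preceq n^{-2\delta}$ from one point to the next. At the last point $\omega\le C/n$. Hence, if $\omega(z)>n^{-\delta}$, the event in \eqref{gap} occurs at some $z_j$. It follows that $\Prob(\omega>n^{-\delta})\preceq n^{4\delta}\Psi^2$, which proves the lemma.
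\end{proof}

\section{Limiting behavior for superpositions of resolvents}

Fix $\varepsilon\in(0,1/2)$. In this section $\nu$ is a complex measure on $\{1/n\le|\Image z|\le1\}$ which is symmetric, meaning that $\nu(\bar E)=\overline{\nu(E)}$. Put
\[
 \|\nu\|=\int\frac{d|\nu|}\eta,\qquad\nu_k=\int w^k\,d\nu,\qquad T[\nu]=\int T(z)\,d\nu(z).
\]
The numbers $\nu_k$ and the matrix $T[\nu]$ are real. We call $\nu$, which depends on $n$, \emph{admissible} if
\[
 \|\nu\|\preceq n^{1/2-\varepsilon},\qquad\sum_{k\ge1}\nu_k^2\preceq1 .
\]
The measures $w^j\nu$ are then admissible with the same bounds for all $j\ge0$. By Lemma~\ref{lem:deterministic}, the matrix $g=T[\nu]$ satisfies
\begin{equation}\label{gbounds}
 \|g\|\preceq n^{1/2-\varepsilon},\quad\frac{\tr g}N\preceq n^{-1/2-\varepsilon},\quad
 \frac{\tr g^2}N-\sum_{k\ge1}\nu_k^2\preceq n^{-2\varepsilon},\quad\|g_h\|\preceq1 .
\end{equation}

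We begin with the diagonal entries. Let $\gamma=1/(1-\varepsilon)\in(1,2)$, and let $\|\cdot\|_\gamma$ be the norm of $L^\gamma(\Prob)$. Suppose that $\xi_1,\xi_2,\dots$ are i.i.d.\ and centered conditionally on $\sigma$. Jensen's inequality gives $\|\xi_1-\xi_2\|_\gamma\ge\|\xi_1\|_\gamma$. Since $L^\gamma$ is uniformly convex, $\|(\xi_1+\xi_2)/2\|_\gamma\le\kappa\|\xi_1\|_\gamma$ for some $\kappa=\kappa(\varepsilon)<1$. The norm of an average of exchangeable variables does not increase with their number. Hence
\begin{equation}\label{average}
 \|(\xi_1+\dots+\xi_M)/M\|_\gamma\le\kappa^{\lfloor\log_2M\rfloor}\|\xi_1\|_\gamma .
\end{equation}

\begin{lemma}\label{lem:diagonal}
If $\nu$ is admissible, then $\|T[\nu]_{hh}\|_\gamma\preceq n^{-1/2}$.
\end{lemma}

\begin{proof}
Apply switching (b) and let $g=T[w^2\nu]$. By \eqref{Tdiag} and \eqref{change}, on success,
\[
 \tilde T[\nu]_{hh}-\frac1q\sum_{\alpha,\beta}g_{c_\alpha c_\beta}\preceq\sum_{\alpha,\beta}\int Q_\alpha Q_\beta\,d|\nu| .
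\]
Since $Q_\alpha\preceq1$, Lemma~\ref{lem:loops} gives $\|Q_\alpha Q_\beta\|_\gamma\preceq\Psi^{2/\gamma}\le n^\varepsilon\Psi^2$. So the right-hand side has norm $\preceq n^{\varepsilon-1}\|\nu\|\preceq n^{-1/2}$. By \eqref{gbounds}, the same bound holds for $g_{c_\alpha c_\beta}$ with $\alpha\ne\beta$, for $N^{-1}\tr g$, and for the contribution of failure. We apply \eqref{average} to the variables $g_{c_\alpha c_\alpha}-N^{-1}\tr g$ and get
\[
 \|T[\nu]_{hh}\|_\gamma\le\kappa\|T[w^2\nu]_{hh}\|_\gamma+n^{-1/2+o(1)} .
\]
This holds uniformly when $\nu$ is replaced by $w^{2j}\nu$, and all these norms are $\preceq1$. Iteration proves the lemma.
\end{proof}

We turn to the distribution of the entries in a row. Let $\psi(x)=e^{ix}-1-ix$. For a real vector $v$ and $s>0$, define
\[
 \cA_s(v)=s^{-2}\sum_y\psi(sv_y).
\]
The elementary bounds $|\psi'(x)|\le|x|$ and $|\psi(x)+x^2/2|\le|x|^3$ imply
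\begin{equation}\label{Abounds}
 |\cA_s(u)-\cA_s(v)|\le\|u-v\|(\|u\|+\|v\|),\qquad\big|\cA_s(v)+\tfrac12\|v\|^2\big|\le s\|v\|^3 .
\end{equation}
On the infinite tree, a row of $T[\nu]$ would have $q^k$ entries equal to $\nu_kq^{-k/2}$ for each $k\ge1$. This vector has squared norm $\sum_k\nu_k^2$, and the value of $\cA_s$ on it is
\[
 \cA_s^*(\nu)=s^{-2}\sum_{k\ge1}q^k\psi(s\nu_kq^{-k/2}).
\]

\begin{lemma}\label{lem:additive}
Let $\nu$ be admissible and $g=T[\nu]$. For every $\sigma\in\Omega$, $u\in\R^N$ and $s>0$,
\[
 \frac1N\sum_h|\cA_s(u+g_h)-\cA_s(u)-\cA_s(g_h)|\preceq(n^{-\varepsilon}+s/\sqrt n)\|u\| .
\]
\end{lemma}

\begin{proof}
Let $u'_y=(e^{isu_y}-1)/s$, so that $|u'_y|\le|u_y|$. The expression inside the absolute value equals
\[
 \sum_yu'_y\frac{e^{isg_{hy}}-1}s=i(gu')_h+O\Big(s\sum_y|u_y|g_{hy}^2\Big).
\]
The average over $h$ of the modulus of the first term is at most $N^{-1/2}\|g\|\|u\|$. That of the second is $\preceq sN^{-1}\sum_y|u_y|\le sN^{-1/2}\|u\|$, because $\|g_y\|\preceq1$. Now use \eqref{gbounds}.
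\end{proof}

\begin{lemma}\label{lem:rows}
If $\nu$ is admissible and $0<s\le\sqrt n$, then
\[
 \E\big[|\cA_s(T[\nu]_h)-\cA_s^*(\nu)|^2\big]\preceq n^{-\varepsilon}+s/\sqrt n .
\]
\end{lemma}

\begin{proof}
Write $\rho=n^{-\varepsilon}+s/\sqrt n$ and $s_j=sq^{-j/2}$. Define
\[
 F_j(h)=\cA_{s_j}(T[w^j\nu]_h)-\cA^*_{s_j}(w^j\nu),\quad e_j=\E[|F_j(h)|^2],\quad\bar e_j=\E\Big[\Big|\frac1N\sum_hF_j(h)\Big|^2\Big].
\]
Then $F_j(h)\preceq1$ uniformly in $j$, and $\bar e_j\le e_j$.

Apply switching (b) to the siblings of $h$, and put
\[
 v_0=q^{-1/2}\nu_1S_h,\qquad v_\alpha=q^{-1/2}T[w\nu]_{c_\alpha},\quad1\le\alpha\le q .
\]
On success, \eqref{Trec} reads $\tilde T[\nu]_h=v_0+q^{-1/2}\sum_\alpha\tilde T[w\nu]_{c_\alpha}$. By \eqref{change}, Lemma~\ref{lem:loops} and the bound on the probability of failure,
\[
 \E\big[\|\tilde T[\nu]_h-(v_0+\dots+v_q)\|\big]\preceq\int\Psi\eta^{-1/2}\,d|\nu|+\frac1n=\frac{\|\nu\|}{\sqrt n}+\frac1n\preceq n^{-\varepsilon}.
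\]
Given $\sigma$, the vector $v_0+\dots+v_{\alpha-1}$ is independent of $c_\alpha$. So \eqref{Abounds} and $q$ applications of Lemma~\ref{lem:additive} show that $\cA_s(\tilde T[\nu]_h)$ equals $\sum_{\alpha=0}^q\cA_s(v_\alpha)$, up to an error of $L^1$ norm $\preceq\rho$. Directly from the definitions,
\[
 \cA_s(v_\alpha)=q^{-1}\cA_{s_1}(T[w\nu]_{c_\alpha})\quad(\alpha\ge1),\qquad\cA_s^*(\nu)=\cA_s(v_0)+\cA^*_{s_1}(w\nu).
\]
The same argument applies to $w^j\nu$ and $s_j$. Therefore, uniformly in $j$,
\[
 \E\Big[\Big|\tilde F_j(h)-\frac1q\sum_{\alpha=1}^qF_{j+1}(c_\alpha)\Big|\Big]\preceq\rho .
\]
Both terms are $\preceq1$, and the $c_\alpha$ are independent given $\sigma$. Taking second moments, we obtain
\begin{equation}\label{recursion}
 e_j\le q^{-1}e_{j+1}+(1-q^{-1})\bar e_{j+1}+n^{o(1)}\rho .
\end{equation}

Let $j_0=\lceil3\log_qn\rceil$. For $j\ge j_0$ we have $s_j\le1/n$. The second bound in \eqref{Abounds} and the formula for $\tr g^2$ in \eqref{gbounds} then give $\bar e_j\preceq n^{-4\varepsilon}$. Iterating \eqref{recursion} from $j_0$ to infinity yields $e_{j_0}\preceq\rho$. For $j<j_0$, \eqref{recursion} gives $e_j\le e_{j+1}+n^{o(1)}\rho$. Hence $e_0\preceq\rho$.
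\end{proof}

\begin{theorem}\label{thm:resolvent}
The conclusions of Theorem~\ref{thm:main} hold for test functions $f(x)=\int(z-x)^{-1}d\nu^0(z)$, where $\nu^0$ is symmetric, $\|\nu^0\|\preceq n^{1/2-\varepsilon}$ and $\Var_{km}[f]\preceq1$.
\end{theorem}

\begin{proof}
Consider one vertex first. Choose $\ell$ so that $M=dq^\ell$ is of order $n^{\varepsilon/4}$, and put
\[
 s=\sqrt{2N}/M,\qquad\nu=\sqrt{d/q}\;\mathfrak m\,w^{2\ell+1}\nu^0,\qquad g=T[\nu].
\]
By \eqref{generating}, $\nu_k=\hat f(k+2\ell+1)$. Since $|\mathfrak m|\le2$, the measure $\nu$ is admissible.

Apply switching (c) to the ball of radius $\ell$ around $o$. On success, a non-backtracking walk from $o$ to $o$ in the new graph spends its first $\ell+1$ steps leaving the ball and its last $\ell+1$ steps coming back. Thus \eqref{generating} and \eqref{Tseries} give
\[
 \tilde R_{oo}-\mathfrak m=\mathfrak m\,\zeta^{2\ell+1}\sum_{\alpha,\beta=1}^M\tilde T_{c_\alpha c_\beta}
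\]
for large $|z|$, and hence for all non-real $z$. Integrating against $\nu^0$, we find
\[
 \tilde X_n(f)=\frac s2\sum_{\alpha,\beta=1}^M\tilde g_{c_\alpha c_\beta}.
\]
By \eqref{change} and Lemma~\ref{lem:loops}, replacing $\tilde g$ by $g$ makes an error of $L^1$ norm $\preceq sM^4\|\nu\|/n\preceq M^3n^{-\varepsilon}$. By \eqref{gbounds}, \eqref{average} and Lemma~\ref{lem:diagonal}, the terms with $\alpha=\beta$ have total $L^\gamma$ norm $\preceq n^{-\varepsilon}+\kappa^{\log_2M}$. These errors and the probability of failure are bounded by negative powers of $n$. It remains to study
\[
 U=s\sum_{\alpha<\beta}g_{c_\alpha c_\beta}=s\sum_{\beta=1}^MV_\beta(c_\beta),\qquad V_\beta=\sum_{\alpha<\beta}g_{c_\alpha}\in\R^N .
\]

Let $\varphi_\beta$ be the conditional expectation of $e^{isV_\beta(c_\beta)}$ given $\sigma,c_1,\dots,c_{\beta-1}$. As $s^2/N=2/M^2$,
\[
 \varphi_\beta=1+\frac{is}N\sum_yV_\beta(y)+\frac2{M^2}\cA_s(V_\beta).
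\]
The constant vector is an eigenvector of $g$, so the second term is at most $sM\|g\|/N\preceq n^{-\varepsilon}$ in modulus. Also
\[
 \E[\|V_\beta\|^2]\preceq M+M^2\,\E[\|g\|^2]/N\preceq M .
\]
We apply Lemma~\ref{lem:additive} to each of the successive additions that form $V_\beta$, and Lemma~\ref{lem:rows} to each summand. Since $n^{-\varepsilon}+s/\sqrt n=O(1/M)$, every application has an error $\preceq M^{-1/2}$ in $L^1$. Writing $\cA^*=\cA_s^*(\nu)$, we get
\[
 \E[|\cA_s(V_\beta)-(\beta-1)\cA^*|]\preceq M^{1/2}.
\]
As $\cA^*\preceq1$, it follows that
\[
 \E\big[|\varphi_\beta-e^{2(\beta-1)\cA^*/M^2}|\big]\preceq M^{-3/2}.
\]
These exponentials are non-random and have modulus at most one, because $\Real\psi\le0$. Integrating out $c_M,c_{M-1},\dots,c_1$ in turn gives $\E[e^{iU}]-e^{\cA^*}\preceq M^{-1/2}$.

Finally, $s^{-2}q^k=\Lambda_{k+2\ell+1}$, so that
\[
 \cA^*=\sum_{k>2\ell+1}\Lambda_k\,\psi\big(\hat f(k)/\sqrt{\Lambda_k}\big).
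\]
The exponential of the same sum over all $k\ge1$ is $\E[e^{iY_n(f)}]$. Since $|\psi(x)|\le2|x|$, the missing terms contribute $\preceq M/\sqrt n$. This proves the result for one vertex.

For $r$ vertices, apply switching (c) to the $r$ balls at once. Each statistic is approximated as above by a variable $U$ built from its own block of $M$ half-edges $c_\alpha$. Conditioning on earlier blocks does not change $\varphi_\beta$, so the successive integration runs through all $r$ blocks and gives the product of the $r$ characteristic functions.
\end{proof}

\section{Extension to test functions of bounded variation}

We use a contour representation of step functions, as was done for Wigner matrices in \cite{ES}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon<1/2$. Write $f=f_n$. For $\varphi\ge0$, delocalization and \eqref{koksma} give
\begin{equation}\label{domination}
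 \langle\mu_n,\varphi\rangle\preceq\langle km,\varphi\rangle+\|\varphi\|_\TV/n .
\end{equation}
In particular every atom of $\mu_n$ has mass $\preceq1/n$. Replacing $f$ by its right-continuous version therefore changes $X_n(f)$ by $\preceq n^{-\varepsilon}$. After this replacement, up to an additive constant, $f(x)=-\int\one_{\{x<y\}}df(y)$, where $x$ and $y$ range over $[-\lambda_*,\lambda_*]$.

Let $\Gamma_y$ be the positively oriented boundary of the rectangle $[-\lambda_*-1,y]\times[-1,1]$, with the two pieces where $|\Image z|<1/n$ removed. By Cauchy's formula and a direct evaluation of these pieces,
\[
 \Big|\frac1{2\pi i}\int_{\Gamma_y}\frac{dz}{z-x}-\one_{\{x<y\}}\Big|\le\frac C{1+n|x-y|}.
\]
Define $f^\sharp$ by substituting this contour integral for $\one_{\{x<y\}}$ in the formula for $f$. Then $f^\sharp(x)=\int(z-x)^{-1}d\nu^0(z)$, with $\nu^0$ symmetric and $\|\nu^0\|\le C\|f\|_\TV\log n$. By \eqref{domination} and Minkowski's inequality,
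\[
 X_n(f)-X_n(f^\sharp)\preceq n^{-\varepsilon},\qquad\|f-f^\sharp\|_{L^2(km)}\le C\|f\|_\TV/\sqrt n\le Cn^{-\varepsilon}.
\]
The second bound also controls $Y_n(f)-Y_n(f^\sharp)$ in $L^2$, and shows that $\Var_{km}[f^\sharp]\preceq1$. Theorem~\ref{thm:resolvent} applied to $f^\sharp$ completes the proof.
\end{proof}

For the applications we put $x=2\cos\theta$, $\theta\in[0,\pi]$. Let $G(\theta)=1-q^{-1}e^{-2i\theta}$ and $\phi=\arg G$. In the variable $\theta$, the density of $km$ and its orthonormal polynomials are
\begin{equation}\label{trig}
 \varrho(\theta)=\frac{2d\sin^2\theta}{\pi q|G(\theta)|^2},\qquad p_k=\sqrt{\frac2{\pi\varrho}}\,\sin((k+1)\theta+\phi),\quad k\ge1 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $k_*=\log_qn$, so that $\Lambda_k$ is a constant multiple of $q^{k-k_*}$. In the characteristic function of $Y_n$, use $|\psi(x)|\le2|x|$ for $k\le k_*$ and $|\psi(x)+x^2/2|\le|x|^3$ for $k>k_*$. Theorem~\ref{thm:main} then shows that $X_n(f_n)\dto\Normal(0,v)$ whenever \eqref{class} holds and
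\begin{equation}\label{criterion}
 \sum_{k\ge1}|\hat f_n(k)|q^{-|k-k_*|/2}\to0,\qquad\sum_{k>k_*}\hat f_n(k)^2\to v .
\end{equation}
Parts (i) and (iv) follow at once.

For (ii), let $f_n=\sqrt{k_*}\,\one_{(-\infty,x]}$. Integration by parts in \eqref{trig} gives
\[
 \hat f_n(k)=\sqrt{k_*}\Big(\sqrt{2\varrho(\theta)/\pi}\;\frac{\cos((k+1)\theta+\phi(\theta))}k+O(k^{-2})\Big).
\]
By summation by parts, \eqref{criterion} holds with $v=\varrho(\theta)/\pi=\sqrt{4-x^2}\,km(x)/\pi$. For a linear combination of such functions at distinct points, the cross terms in \eqref{criterion} tend to zero, since $\theta\pm\theta'\notin2\pi\Z$. This gives independence.

For (iii), let $f_n=\one_{I_n}/\sqrt{km(I_n)}$. It satisfies \eqref{class} with $\varepsilon/3$ in place of $\varepsilon$. In the variable $\theta$, the interval has midpoint $\theta_n\to\theta$ and length $\delta'_n\sim\delta_n/\sqrt{4-x^2}$. Uniformly in $k\ge1$,
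\[
 \hat f_n(k)=\sqrt{\frac2{\pi\delta'_n}}\;\frac{2\sin((k+1)\delta'_n/2)}{k+1}\sin((k+1)\theta_n+\phi(\theta_n))+O(\delta_n^{3/2}).
\]
Thus $\sup_k|\hat f_n(k)|\to0$. In the sum of squares over $k\le k_*$, summation by parts allows us to replace the square of the last sine by $1/2$. What remains is a Riemann sum converging to $\frac2\pi\int_0^{\tau/(2\sqrt{4-x^2})}t^{-2}\sin^2t\,dt$. Since $\Var_{km}[f_n]\to1$, \eqref{criterion} holds with the stated variance.
\end{proof}

\begin{remark}\label{rem:sharp}
Take $\delta_n=1/n$ in the last example. Then $\|f_n\|_\TV$ is of order $n^{1/2}$ and $Y_n(f_n)\dto\Normal(0,1)$. On the other hand $X_n(f_n)\ge-\sqrt{n\,km(I_n)/2}$ is bounded below by a constant. Hence Theorem~\ref{thm:main} is false for $\varepsilon=0$.
\end{remark}

\begin{remark}
The statement for two vertices, with test functions $f_n$ and $-f_n$, shows that the average of $e^{iX_n(f_n)}$ over all vertices differs from $\E[e^{iY_n(f_n)}]$ by $o(1)$ in $L^2$. The limits in Corollary~\ref{cor:main} are therefore also the limits, in probability, of the empirical distribution over the vertices of a single graph.
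\end{remark}

\section{Jacobi matrices of random regular graphs}

Let $K=n^{1/3-\varepsilon}$ and $I=[-2-K^{-2},2+K^{-2}]$. On $\Omega$, for large $n$, the measure $\mu_n^\circ$ is the restriction of $\mu_n$ to $I$. For a polynomial $P$, put
\[
 \xi(P)=\langle\mu_n^\circ,P\rangle-\langle km,P\rangle=\sqrt{2/n}\,X_n(P\one_I).
\]
In this section $\|\cdot\|_2$ is the norm of $L^2(km)$, and $O_\Prob$, $o_\Prob$ denote bounds in probability.

\begin{lemma}\label{lem:polynomials}
If $\deg P\le3K$, then $\|P\one_I\|_\TV\le CK^{3/2}\log K\,\|P\|_2$. For any finite family $\{P_j\}$ of such polynomials, which may depend on $n$,
\[
 \sum_j\xi(P_j)^2=O_\Prob\Big(\frac1n\sum_j\|P_j\|_2^2\Big).
\]
\end{lemma}

\begin{proof}
Let $k\le3K$. Between consecutive zeros, $U_k$ has a single extremum, bounded by $\min(k+1,1/\sin\theta)$. Beyond its extreme zeros it is monotone, and it is $O(K)$ on $I$. Hence $\|U_k\one_I\|_\TV\le CK\log K$. Since $km$ is comparable to the semicircle distribution, the coefficients of $P$ in the basis $\{U_k\}$ have $\ell^1$ norm at most $CK^{1/2}\|P\|_2$. This proves the first claim.

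For the second, we may assume $\sum_j\|P_j\|_2^2=1$. Let $P=\sum_jZ_jP_j$, with standard Gaussian variables $Z_j$ independent of each other and of the graph. With probability tending to one, $\|P\|_2\le\log n$, and then $tP\one_I$ satisfies \eqref{class} for fixed $t$. Theorem~\ref{thm:main} holds uniformly over these functions, since it holds along every sequence of them. Therefore
\[
 \E\Big[\exp\Big(-\frac{t^2n}4\sum_j\xi(P_j)^2\Big)\Big]=\E[e^{itX_n(P\one_I)}]=\E[e^{itY_n(P)}]+o(1)\ge1-\frac{t^2}2-o(1).
\]
Letting $t\to0$ gives the required tightness.
\end{proof}

We use two weights, $V=1$ and $V=(x-\lambda_*)^2$. The second will account for the atom at $\lambda_*$. Let $\{\pi_j\}$ be the orthonormal polynomials of $V\,km$, with $\pi_{-1}=0$, and let $\{\bar a_j,\bar b_j\}$ be its Jacobi entries.

\begin{lemma}\label{lem:asymptotics}
For either weight there is a smooth function $\phi_V$ on $[0,\pi]$, vanishing at both ends, such that uniformly on $[-2,2]$,
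\begin{equation}\label{szego}
 \pi_j=\sqrt{\frac2{\pi V\varrho}}\,\sin((j+1)\theta+\phi_V)+O(q^{-j/2}).
\end{equation}
Consequently $|\bar a_j|+|\bar b_j-1|=O(q^{-j/2})$ and $\|V\pi_j\pi_l\|_2^2\le C(1+j+l)$. Moreover, in $L^2(km)$,
\begin{equation}\label{difference}
 V(\pi_j\pi_l-\pi_{j-1}\pi_{l-1})=g_{j+l}+O(q^{-\min(j,l)/2}),
\end{equation}
where the functions $g_m=2\sin\theta\,\sin((m+1)\theta+2\phi_V)/(\pi\varrho)$ are bounded in $L^2(km)$.
\end{lemma}

\begin{proof}
For $V=1$, \eqref{szego} is \eqref{trig}. For $V=(x-\lambda_*)^2$ we use Christoffel's formula. By orthogonality, $V\pi_j$ is a positive multiple of $p_{j+2}+\alpha_jp_{j+1}+\beta_jp_j$, and it has a double zero at $\lambda_*$. Write $x=t+t^{-1}$ with $t$ near $\sqrt q$. For $j\ge1$ we have $p_j=C_1(t)t^j+C_2(t)t^{-j}$, with $C_1,C_2$ analytic and $C_1(\sqrt q)\ne0$. Hence $t^2+\alpha_jt+\beta_j$ differs from $(t-\sqrt q)^2$ by $O(jq^{-j})$. As $|e^{i\theta}-\sqrt q|^2=\sqrt{qV}$, formula \eqref{trig} gives \eqref{szego} up to a constant factor, with
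\[
 \phi_V=\phi+2\arg(1-q^{-1/2}e^{i\theta}).
\]
The squared norm of the main term in $L^2(V\,km)$ is $1-\pi^{-1}\int_0^\pi\cos(2(j+1)\theta+2\phi_V)d\theta$. The function $e^{2i\phi_V}$ is rational in $e^{i\theta}$, with no poles of modulus in $(q^{-1/2},q^{1/2})$. So this norm, and with it the constant factor, is $1+O(q^{-j/2})$.

The main terms in \eqref{szego} satisfy the recurrence with entries $0$ and $1$, and are bounded by $C\min(j+2,1/\sin\theta)$. This gives the next two claims. Finally, \eqref{difference} follows from
\[
 \sin a\sin b-\sin(a-\theta)\sin(b-\theta)=\sin\theta\sin(a+b-\theta).\qedhere
\]
\end{proof}

We now linearize the Jacobi entries through the Gram matrix of $\{\pi_j\}$. This is a classical device; see \cite{CT,Kwak} for its use with random matrices. The cancellation in \eqref{difference} is what allows the depth to reach $K$.

\begin{lemma}\label{lem:linear}
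Let $\{a_k^V,b_k^V\}$ be the Jacobi entries of $V\mu_n^\circ$. If $3\le k\le K$ and $|\bar a_k|+|\bar b_k-1|+|\bar b_{k-1}-1|=O(1/n)$, then
\begin{align*}
 a_k^V&=\xi\big(V(\pi_k\pi_{k-1}-\pi_{k-1}\pi_{k-2})\big)+o_\Prob(n^{-1/2}),\\
 2(b_k^V-1)&=\xi\big(V(\pi_k^2-\pi_{k-1}^2)\big)+o_\Prob(n^{-1/2}).
\end{align*}
Moreover, on polynomials of degree at most $K$, the norms of $L^2(V\mu_n^\circ)$ and $L^2(V\,km)$ agree uniformly up to a factor $1+o_\Prob(1)$.
\end{lemma}

\begin{proof}
The Gram matrix of $\{\pi_j\}_{0\le j\le K}$ in $L^2(V\mu_n^\circ)$ is $1+\cE$, where $\cE_{jl}=\xi(V\pi_j\pi_l)$. Let $\cE'_{jl}=\cE_{j-1,l-1}$, which vanishes if $j=0$ or $l=0$. By Lemmas~\ref{lem:polynomials} and \ref{lem:asymptotics}, the Hilbert--Schmidt norms satisfy
\[
 \|\cE\|_{HS}=O_\Prob(K^{3/2}n^{-1/2})=o_\Prob(1),\qquad\|\cE-\cE'\|_{HS}=O_\Prob(Kn^{-1/2}).
\]
The first bound proves the last assertion. Likewise, a given column of $\cE$ has norm $O_\Prob(Kn^{-1/2})$, and a given column of $\cE-\cE'$ has norm $O_\Prob(K^{1/2}n^{-1/2})$.

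Let $\cE_<$ be the block of $\cE$ with indices less than $k$, and put $v=(\cE_{jk})_{j<k}$ and $u=(\cE_{j,k-1})_{j<k}$. The polynomial $\pi_k-\sum_{j<k}y_j\pi_j$ with $y=(1+\cE_<)^{-1}v$ is orthogonal in $L^2(V\mu_n^\circ)$ to all polynomials of lower degree. Its squared norm $h_k$ and the coefficient $t_k=y_{k-1}$ are
\[
 h_k=1+\cE_{kk}-v^t(1+\cE_<)^{-1}v,\qquad t_k=\cE_{k-1,k}-u^t(1+\cE_<)^{-1}v .
\]
The same formulas with $\cE'$ in place of $\cE$ give $h_{k-1}$ and $t_{k-1}$. Under this substitution, each of the two bilinear terms changes by
\[
 O_\Prob(K^{3/2}n^{-1}+K^3n^{-3/2})=o_\Prob(n^{-1/2}).
\]
So $h_k-h_{k-1}$ and $t_k-t_{k-1}$ equal $(\cE-\cE')_{kk}$ and $(\cE-\cE')_{k-1,k}$ up to $o_\Prob(n^{-1/2})$. Both of these entries are $O_\Prob(n^{-1/2})$.

Comparing norms and subleading coefficients of monic orthogonal polynomials, we have
\[
 (b_k^V)^2=\bar b_k^2\,h_k/h_{k-1},\qquad a_k^V=\bar a_k+\bar b_kt_k-\bar b_{k-1}t_{k-1}.
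\]
Since $h_{k-1}=1+o_\Prob(1)$ and $t_k=o_\Prob(1)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jacobi}]
By decreasing $\varepsilon$, we may use the preceding lemmas for indices up to any fixed multiple of $K$.

(i) We have $W_k=\sqrt{dq^{k-1}}\langle\mu_n,p_k\rangle$ and $p_k(\lambda_*)=\sqrt{dq^{k-1}}$. Hence $\chi_k=X_n(p_k\one_I)$. Apply Theorem~\ref{thm:main} to linear combinations of these functions, as permitted by Lemma~\ref{lem:polynomials}.

(ii) For $V=1$ we have $\bar a_k=0$ and $\bar b_k=1$ when $k\ge2$. For $j,l\ge2$, formula \eqref{difference} holds without error term and reads
\[
 p_jp_l-p_{j-1}p_{l-1}=\frac qd\,\frac{\Image(e^{i(j+l+1)\theta}G(\theta)^2)}{\sin\theta}=\sqrt{q/d}\,(p_{j+l}-q^{-1}p_{j+l-2}).
\]
Now apply Lemma~\ref{lem:linear}.

(iii) Let $P_k$ and $P_k^*$ be the monic orthogonal polynomials of $\mu_n$ and $km+n^{-1}\delta_{\lambda_*}$, and let $\|\cdot\|_*$ be the $L^2$ norm of the latter measure. By Lemma~\ref{lem:linear}, the two $L^2$ norms agree up to a factor $1+o_\Prob(1)$ in degrees at most $K$. Since monic orthogonal polynomials minimize the norm, the same is true of the norms of $P_k$ and $P_k^*$. Thus $b_k/b_k^*\to1$ uniformly, and
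\[
 \|P_k-P_k^*\|_*^2=\|P_k\|_*^2-\|P_k^*\|_*^2=o_\Prob(1)\|P_k^*\|_*^2 .
\]
The coefficient of $x^{k-1}$ in $P_k-P_k^*$ is $\sum_{j\le k}(a_j^*-a_j)$. Its modulus is at most $\|P_k-P_k^*\|_*/\|P_{k-1}^*\|_*=o_\Prob(1)b_k^*$, and $b_k^*\le\lambda_*$. This proves the first claim.

For the second claim take $V=(x-\lambda_*)^2$. We work on the event that the norms compared in Lemma~\ref{lem:linear} agree within a factor $2$ for both weights. On this event, the monic orthogonal polynomials of $\mu_n^\circ$ and $V\mu_n^\circ$ have norms bounded above and below.

Let $F_k$ be the product of $x-\lambda_*$ and the monic orthogonal polynomial of degree $k-1$ of $V\mu_n^\circ$. Among polynomials of degree less than $k$ with value $1$ at $\lambda_*$, let $E_k$ have the least norm in $L^2(\mu_n^\circ)$. Comparison with $p_{k-1}/p_{k-1}(\lambda_*)$ shows that this norm is $O(q^{-k/2})$. Hence the coefficient of $x^{k-1}$ in $E_k$ is also $O(q^{-k/2})$. Both $F_k$ and $E_k$ are orthogonal in $L^2(\mu_n)$ to every polynomial of degree less than $k$ that vanishes at $\lambda_*$. Therefore
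\[
 P_k=F_k-\frac{\langle\mu_n,F_kE_k\rangle}{\langle\mu_n,E_k^2\rangle}E_k,\qquad
 \langle\mu_n,F_kE_k\rangle=O(q^{-k/2}),\quad\langle\mu_n,E_k^2\rangle\ge\frac1n .
\]
So the squared norms of $P_k$ and $F_k$, and their subleading coefficients, differ by $O(nq^{-k})$. For $k\ge2\log_qn-O(1)$ this gives
\[
 a_k=a_{k-1}^V+O(1/n),\qquad b_k=b_{k-1}^V+O(1/n).
\]

In this range Lemma~\ref{lem:linear} applies. By \eqref{difference}, the variables $\sqrt{n/2}\,a_k$ and $\sqrt{2n}\,(b_k-1)$ are, up to $o_\Prob(1)$, of the form $X_n(P\one_I)$, with $P$ within $O(1/n)$ in $L^2(km)$ of $g_{2k-3}$ and $g_{2k-2}$ respectively. Integration by parts gives $\hat g_m(j)=O(1/(m-j))$ for $0\le j<m$. Since $m\ge4\log_qn-O(1)$, we have $\sum_{j\le2\log_qn}\hat g_m(j)^2\to0$. Furthermore, as $m\to\infty$ with $m-m'$ fixed,
\[
 \langle km,g_mg_{m'}\rangle\to\frac q{\pi d}\int_0^\pi|G(\theta)|^2\cos((m-m')\theta)\,d\theta .
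\]
This limit is the covariance function of the sequence $\sqrt{q/d}\,(Z_m-q^{-1}Z_{m-2})$. Corollary~\ref{cor:main}(iv), applied to linear combinations, completes the proof.
\end{proof}

\begin{remark}
The argument stops at depth $n^{1/3}$, where polynomials begin to resolve individual eigenvalues at the edge. We have no result on the Jacobi entries beyond that depth, nor on degrees $d$ that grow with $n$.
\end{remark}

\end{document}
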